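# On Finite Descriptions of the Stability Region of Multi-Queue Multi-Server Systems with Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stability region of a fluid system with $N$ queues, $K$ servers and independent exponential link capacities, the low-SNR model of Rayleigh fading. For two queues and one server the region is known to be bounded by a parabola. We determine what becomes of this description in larger systems. The boundary is an algebraic hypersurface of degree $2^{N^2+N\log_2(K/N)+O(N+\log K)}$, for all link means if $K=1$ and for generic means if $K\ge2$. For every $N\ge3$, with one server or statistically identical servers, the largest supportable rate of a queue cannot be expressed by radicals in the other rates. Nevertheless, for all $N$, $K$ and means, the region has an exact description by finitely many second-order cone constraints in auxiliary variables. This also holds for independent phase-type capacities. In the cases covered by the degree formula, such a description needs at least $(1/4-o(1))N^2$ three-dimensional cones. We give no upper bound on its size.

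## I. Introduction

The stability region $\Lambda$ of a queueing network consists, up to closure, of the arrival rate vectors that some scheduler can support. It enters network design as the feasible set of problems such as

$$\text{maximize }\ \sum_{n=1}^N U_n(\lambda_n)\qquad\text{subject to }\ \lambda\in\Lambda, \tag{1}$$

where the $U_n$ are concave utilities. To pose (1) exactly for a standard solver, one needs a finite description of $\Lambda$. This paper asks which finite descriptions exist for multi-queue multi-server (MQMS) systems with continuous fading.

For finitely many channel states the question is well understood. In [3], the region of one server with ON-OFF links was described by one inequality per set of queues. In [1], [2], Halabian, Lambadaris and Lung gave a finite list of linear inequalities for MQMS systems with capacities in $\{0,\dots,M\}$. In [4], generalized flows and Minkowski sums of simplices were used to obtain feasibility algorithms and, for nondegenerate gains, a minimal list of inequalities. Continuous channel laws are outside the framework of [4].

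For continuous laws, [1] describes $\Lambda$ by infinitely many linear inequalities. Such bodies are called max-zonoids in [5]. It is observed in [1] that a few nonlinear inequalities may sometimes replace the infinite family. The example given has one server and two independent exponential links with means $\mu_1,\mu_2$, and its region is

$$0\le\lambda_2\le\mu_2\,u(2-u),\qquad u=\sqrt{1-\lambda_1/\mu_1},\qquad 0\le\lambda_1\le\mu_1. \tag{2}$$

To our knowledge, the counterpart of (2) for three or more queues has not been investigated.

General results on conic representations do not supply it. Closed convex semialgebraic sets in the plane are second-order cone (SOC) representable [6], but this fails in higher dimensions [7]. In [8], which sharpens [9], SOC representability was proved for compact convex semialgebraic sets with Nash-smooth boundary of strictly positive curvature. Our regions do not meet these hypotheses. They have flat faces, and for $N\ge3$ their curvature degenerates as some rates tend to zero.

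We prove three results for independent exponential capacities with means $\mu_{n,k}$.

1. *Polynomial inequalities exist, but their degree is very large.* If $K=1$, or if the means are generic, the boundary has degree $d$ with $\log_2d=N^2+N\log_2(K/N)+O(N+\log K)$. For one server, $d=2$ when $N=2$ and $d=16$ when $N=3$. For comparison, the polytopes of [1] have $2^{O(N\log N)}$ facets for fixed $M$.
2. *Formula (2) has no analogue for $N\ge3$.* If $\mu_{n,k}=\mu_n\nu_k$, the boundary equation cannot be solved by radicals for any one rate.
3. *An exact SOC description always exists.* This holds for all $N$, $K$ and means. It extends to independent capacities whose densities have rational Laplace transforms, and to finite mixtures of such laws.

Several of our tools come from earlier work. The use of random subsets in the first result follows Zuev's count of threshold functions [10]. Galois groups were used to exclude closed forms in optimization in [11]. The local step in the third result is taken from [8]. What we add there is a lifting that removes the degeneracy at every scale.

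Section II describes the model, and Section III collects the results that we quote. Section IV proves the three results, and Section V concludes.

## II. Model Description

Vectors are row vectors, $\circledast$ is the entry-wise product, and $1/x$ is the entry-wise reciprocal. Inequalities between vectors hold entry by entry. The words *general* and *generic* mean "outside a proper algebraic subset".

The queues are indexed by $\mathcal N=\{1,\dots,N\}$, with $N\ge2$, and there are $K$ servers. In each slot the scheduler observes the stationary capacities $C_{n,k}$ and assigns each server to one queue. We start from the description of the fluid stability region in [1]:

$$\Lambda=\{\lambda\ge0:\ \alpha\cdot\lambda\le h(\alpha)\ \text{ for all }\alpha\ge0\},\qquad h(\alpha)=\sum_{k=1}^K E\Big[\max_n\alpha_nC_{n,k}\Big]. \tag{3}$$

We write $\Phi(\lambda_1,\dots,\lambda_{N-1})=\max\{\lambda_N:\lambda\in\Lambda\}$ for the largest supportable rate of the last queue.

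**Definition 1.** The system has *Rayleigh fading* if the $C_{n,k}$ are independent exponential variables with means $\mu_{n,k}>0$. It has *rational fading* if the law of each vector $(C_{1,k},\dots,C_{N,k})$ is a finite mixture of product laws whose factors have densities on $(0,\infty)$ with rational Laplace transforms.

Rational fading includes Rayleigh fading, independent gamma capacities of integer shape, and independent phase-type capacities without an atom at zero.

**Lemma 1.** Under rational fading the following hold.

(a) On $\{\alpha>0\}$, $h$ is a rational function without poles. Its Hessian is positive semidefinite, with kernel spanned by $\alpha$.

(b) For $\alpha>0$, the unique maximizer of $\alpha\cdot\lambda$ over $\Lambda$ is $\nabla h(\alpha)$.

(c) Over the interior of its domain, the graph of $\Phi$ lies in $\partial^+\Lambda:=\{\nabla h(\alpha):\alpha>0\}$.

*Proof.* (a) The claims are preserved by positive linear combinations. We may therefore take one server and independent links with distribution functions $F_n$. Then

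$$h(\alpha)=\int_0^\infty\Big(1-\prod_nF_n(u/\alpha_n)\Big)\,du. \tag{4}$$

Each $1-F_n$ is a finite linear combination of functions $u^je^{-au}$ with $\operatorname{Re}a>0$. Termwise integration shows that $h$ is rational and has no pole at positive $\alpha$. The densities are analytic, hence positive almost everywhere, so differentiating (4) gives $\partial_i\partial_jh<0$ for $i\ne j$. Homogeneity gives $\alpha\nabla^2h=0$, and therefore

$$v\,\nabla^2h\,v^{\mathrm T}=-\sum_{i<j}\alpha_i\alpha_j\,\partial_i\partial_jh\,\Big(\frac{v_i}{\alpha_i}-\frac{v_j}{\alpha_j}\Big)^2 .$$

(b) Since $h$ is convex, homogeneous and nondecreasing, $\nabla h(\alpha)$ lies in $\Lambda$ and attains the value $h(\alpha)$. If $\lambda\in\Lambda$ also attains it, then $\beta\mapsto h(\beta)-\beta\cdot\lambda$ has an interior minimum at $\alpha$. Hence $\lambda=\nabla h(\alpha)$.

(c) At such a point of the graph, a constraint in (3) with $\alpha\neq0$ is tight. We have $\alpha_N>0$, since otherwise $(\lambda_1,\dots,\lambda_{N-1})$ would be on the boundary of the domain. Suppose $\alpha_n=0$ for some $n<N$. The capacities are almost surely positive, so the right derivative of $h$ in $\alpha_n$ is zero. As $\lambda_n>0$, a small increase of $\alpha_n$ would violate (3). Thus $\alpha>0$, and (b) applies. ∎

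By (a), the rational map $\nabla h$ has rank $N-1$. Hence the Zariski closure $Y\subset\mathbb C^N$ of $\partial^+\Lambda$ is an irreducible hypersurface. We call its degree $d$ the *degree of the region*.

By quantifier elimination, $\Lambda$ is described by a Boolean combination of finitely many polynomial inequalities in $\lambda$. In any such description, the product of the nonzero polynomials vanishes on the boundary. One of them therefore vanishes on $Y$ and has degree at least $d$.

## III. Background

### A. Algebraic and Probabilistic Tools

*Bézout bounds* [12], [13]. Consider $m+m'$ polynomial equations on $\mathbb C^m\times\mathbb C^{m'}$, of bidegrees at most $(a_i,b_i)$. The number of isolated solutions is at most the coefficient of $s^mt^{m'}$ in $\prod_i(a_is+b_it)$. Every irreducible component of a set defined by linear equations and $m$ quadratic equations has degree at most $2^m$. The same bound holds for the closure of its image under an affine map.

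*Dual varieties* [14, Ch. 1]. The dual of an irreducible projective variety $R$ is the closure of the set of hyperplanes tangent to $R$ at smooth points. If the dual is not a hypersurface, then $R$ contains a line through its general point.

*Jordan's theorem* [15, Sec. 3.3]. A primitive permutation group that contains a 3-cycle contains the alternating group.

*Residue fields* [16, Sec. 5.2]. For a finite Galois extension of valued fields of residue characteristic zero, the extension of residue fields is Galois. Its group is a quotient of a subgroup of the original Galois group.

*Random sign vectors* (Kahn, Komlós and Szemerédi [17, Cor. 4], extending [18]). There is an absolute integer $c\ge1$ with the following property. With probability $1-o(1)$ as $n\to\infty$, $n-c$ independent uniform vectors in $\{\pm1\}^n$ are linearly independent, and their span contains no sign vectors other than themselves and their negatives.

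### B. Second-Order Cone Representations

**Definition 2.** A set is *SOC representable with $r$ cones* if it is an affine image of the solution set of $r$ linear matrix inequalities of size at most $2\times2$.

The cone of positive semidefinite $2\times2$ matrices is isomorphic to the three-dimensional second-order cone. SOC representable sets are therefore the projected feasible sets of second-order cone programs.

The class is closed under finite intersections, products, affine images and affine preimages [6, Lemma 1.4]. It contains the open half-line $\{s:\exists t\ge0,\ st\ge1\}$. If $T$ is in the class, then so are the following sets:

- $\{(w,s):s>0,\ w/s\in T\}$, by homogenizing the constraints;
- the cone of affine functions that are nonnegative on $T$ [6, Cor. 1.9].

Finally, $s^m\le z_1\cdots z_m$ is an SOC representable constraint on nonnegative variables [19, Ch. 3].

## IV. Finite Descriptions of the Stability Region

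### A. Description by Polynomial Inequalities

Assume Rayleigh fading and put $x=1/\alpha$. For a nonempty $S\subseteq\mathcal N$ and a server $k$, let

$$\ell_{S,k}(x)=\sum_{n\in S}\frac{x_n}{\mu_{n,k}},\qquad \sigma_S=(-1)^{|S|-1}.$$

We identify a linear form with its coefficient vector. Expanding (4) gives $h=\sum_{S,k}\sigma_S/\ell_{S,k}(x)$, so the boundary point $\nabla h(\alpha)$ equals

$$\lambda(x)=x\circledast x\circledast\sum_{S,k}\frac{\sigma_S}{\ell_{S,k}(x)^2}\,\ell_{S,k}. \tag{5}$$

We regard (5) as a map on $\Omega=\{x\in\mathbb C^N:x_1=1,\ \text{all }\ell_{S,k}(x)\ne0\}$. For an affine line $\mathcal L\subset\mathbb C^N$, the condition $\lambda(x)\in\mathcal L$ is a system of $N-1$ equations in $N-1$ unknowns. A solution is *nondegenerate* if the Jacobian is nonsingular there.

**Lemma 2.** For a general line the system has exactly $d$ solutions, all nondegenerate. For any line it has at most $d$ nondegenerate solutions.

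*Proof.* Suppose that (5) is an immersion at $x$ and that $Y$ is smooth at $\lambda(x)$. The identity $\alpha\nabla^2h=0$ shows that $1/x$ is normal to $Y$ at $\lambda(x)$. Hence $x$ is determined by $\lambda(x)$. The remaining points of $\Omega$ have an image of dimension at most $N-2$.

A general line avoids this image and meets $Y$ transversally in $d$ points of $\lambda(\Omega)$. This proves the first claim. The second follows because nondegenerate solutions persist when the line is perturbed. ∎

We will find many solutions near the places where several poles of (5) meet.

**Definition 3.** A family $\mathcal F=\{(S_j,k_j):1\le j\le r\}$ is *simple* if

(i) the forms $\ell_j=\ell_{S_j,k_j}$ are linearly independent;

(ii) no form $\ell_{S,k}$ with $(S,k)\notin\mathcal F$ lies in their span;

(iii) the sets $S_j$ have at least two elements each, intersect pairwise, and cover $\mathcal N$.

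For a simple family let $F=\{x\in\mathbb C^N:\ell_1(x)=\dots=\ell_r(x)=0\}$. By (ii), applied to singletons, no coordinate vanishes identically on $F$. Put $F_1=F\cap\{x_1=1\}$ and

$$\Psi(x,\eta)=x\circledast x\circledast\sum_{j=1}^r\eta_j\ell_j,\qquad (x,\eta)\in F_1\times\mathbb C^r .$$

The domain of $\Psi$ has dimension $N-1$. Let $Z_{\mathcal F}$ be the closure of its image.

**Lemma 3.** If $\mathcal F$ is simple, then $Z_{\mathcal F}$ is a hypersurface in $\mathbb C^N$.

*Proof.* Let $R$ be the projective closure of the set of points $1/x$, where $x\in F$ has no zero entry. Where all coordinates are nonzero, $R$ is defined by the equations $\ell_j(1/\alpha)=0$. Their gradients are the independent vectors $-x\circledast x\circledast\ell_j$. Thus $Z_{\mathcal F}$ is the cone over the dual of $R$.

Suppose that it is not a hypersurface. For general $x\in F$, the variety $R$ then contains a line $1/x+tv$ with $v$ not proportional to $1/x$. This means that

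$$\sum_{n\in S_j}\frac{x_n/\mu_{n,k_j}}{1+t\,v_nx_n}=0\qquad\text{for all } j \text{ and all small } t .$$

The functions $1/(1+t\kappa)$ with distinct $\kappa$ are linearly independent. Let $A$ be a nonempty level set of $n\mapsto v_nx_n$. It is a proper subset of $\mathcal N$.

By (iii), some $S_j$ meets both $A$ and its complement. For this $j$, both $\ell_{S_j\cap A,k_j}$ and $\ell_{S_j\setminus A,k_j}$ vanish at $x$. There are finitely many forms and $x$ is general, so both vanish on all of $F$. By (ii), both belong to the family. Their sum is $\ell_j$, which contradicts (i). ∎

**Lemma 4.** For all means, $\ d\ \ge\sum_{\mathcal F\text{ simple}}2^{|\mathcal F|}\deg Z_{\mathcal F}$.

*Proof.* Fix a general line $\mathcal L$, and consider a simple family of size $r$. By Lemma 3, the system $\Psi(x,\eta)\in\mathcal L$ has at least $\deg Z_{\mathcal F}$ nondegenerate solutions $(x^0,\eta^0)$. Since $\mathcal L$ is general, all $\eta^0_j$ are nonzero and only the forms of $\mathcal F$ vanish at $x^0$.

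Choose vectors $e_j$ with first coordinate zero and $\ell_i(e_j)=\delta_{ij}$. For $\varepsilon\ne0$, the substitution

$$x=x'+\varepsilon\sum_jy_je_j,\qquad (x',y)\in F_1\times\mathbb C^r,$$

is an affine change of coordinates on $\{x_1=1\}$. By (5),

$$\varepsilon^2\lambda(x)=\Psi\big(x',(\sigma_{S_j}y_j^{-2})_j\big)+O(\varepsilon).$$

The left side extends holomorphically to $\varepsilon=0$ when $x'$ is near $x^0$ and all $y_j\neq0$.

The equations $\sigma_{S_j}y_j^{-2}=\eta_j^0$ have $2^r$ nondegenerate solutions. By the implicit function theorem, for small $\varepsilon\ne0$ each gives a nondegenerate solution in $\Omega$ of $\lambda(x)\in\varepsilon^{-2}\mathcal L$.

Solutions obtained from one family have distinct coordinates $(x',y)$. Solutions obtained from different families have different limits as $\varepsilon\to0$, because $x^0$ determines the family. Lemma 2, applied to the line $\varepsilon^{-2}\mathcal L$, completes the proof. ∎

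**Lemma 5.** Let $r=N-c$. If $K=1$, or if the means are generic, there are at least $(1-o(1))(K2^N)^r/r!$ simple families of size $r$. The term $o(1)$ depends only on $N$.

*Proof.* First let $K=1$. Rescaling the $x_n$ reduces to unit means, so the forms are the indicator vectors $\mathbf 1_S$.

Take independent uniform sign vectors $v_0,\dots,v_r$ with coordinates $0,\dots,N$. Change signs of coordinates so that $v_0$ is the all-ones vector. Then change signs of vectors so that each has zeroth coordinate $1$. We obtain $v_j=v_0-2(0,\mathbf 1_{S_j})$, where $S_1,\dots,S_r$ are independent uniform subsets of $\mathcal N$.

If $\mathbf 1_S$ is in the span of the $\mathbf 1_{S_j}$, then $v_0-2(0,\mathbf 1_S)$ is a sign vector in the span of $v_0,\dots,v_r$. The theorem of [17] therefore gives (i) and (ii) with probability $1-o(1)$. Condition (iii) fails with probability $O(N^2(3/4)^N)$. Dividing the number of good sequences by $r!$ proves the claim for $K=1$.

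For $K\ge2$, attach servers $k_1,\dots,k_r$ to one of these families in any of the $K^r$ ways. Conditions (i) and (ii) require finitely many matrices to have full rank. It suffices to show that each has full rank for some choice of means.

Unit means work for (i), and for (ii) when $S\notin\{S_1,\dots,S_r\}$. If $S=S_j$ and $k\ne k_j$, start from unit means and slightly change one mean $\mu_{n,k}$ with $n\in S_j$. Then $\ell_{S_j,k}-\ell_j$ is a nonzero multiple of $x_n$, and $x_n,\ell_1,\dots,\ell_r$ remain independent. Hence $\ell_{S_j,k}$ is outside the span of $\ell_1,\dots,\ell_r$. ∎

**Theorem 1.** Consider Rayleigh fading, with arbitrary means if $K=1$ and generic means if $K\ge2$. As $N\to\infty$, uniformly in $K$,

$$(1-o(1))\frac{(K2^{N+1})^{N-c}}{(N-c)!}\ \le\ d\ \le\ 2^{N-1}\binom{K(2^N-1)+N-1}{N-1}. \tag{6}$$

In particular, $\log_2d=N^2+N\log_2(K/N)+O(N+\log K)$. The upper bound holds for all $N$, $K$ and means.

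*Proof.* The lower bound follows from Lemmas 4 and 5.

For the upper bound, introduce $m=K(2^N-1)$ unknowns $y_{S,k}$ with $y_{S,k}\,\ell_{S,k}(x)=1$. These equations have bidegree at most $(1,1)$. By (5), the condition $\lambda(x)\in\mathcal L$ becomes $N-1$ equations of bidegree at most $(2,2)$. By Lemma 2, $d$ is at most the coefficient of $s^{N-1}t^m$ in $(s+t)^m(2s+2t)^{N-1}$. ∎

If the statement on sign vectors is available with $c=1$, the two sides of (6) are asymptotically equal. We do not use this case; see [20] for recent work on related questions.

*Example.* Let $N=3$ and $K=1$, and rescale to unit means. We show that $d=16$.

The family $\{\{1,2,3\}\}$ is simple and its $Z_{\mathcal F}$ is a quadric cone. The three families consisting of two 2-element sets are also simple. Lemma 4 gives $d\ge2\cdot2+3\cdot4=16$.

For the converse, let $Q$ be the product of the four forms with $|S|\ge2$. By Lemma 2, $d$ is at most the number of intersections, off $Q=0$, of two general plane curves of degree 8 spanned by $Q^2,Q^2\lambda_1,Q^2\lambda_2,Q^2\lambda_3$. These curves have no common component.

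By (5), both curves are singular at the six permutations of $(0:0:1)$ and $(1:-1:-1)$. Each of these points absorbs at least 4 intersections. At $(1:-1:0)$, use the local coordinates $u=x_1+x_2$ and $w=x_1+x_2+x_3$. Both equations are a unit times $u^2-w^2$, plus terms of order at least 4. This point and its two permutations therefore absorb at least 8 intersections each. Hence $d\le64-24-24=16$.

### B. Description by Radicals

A large degree does not by itself exclude a formula such as (2), since four nested square roots can have degree 16. The obstruction comes from the following rational function. Put $p=1-q$ and

$$f(q)=\frac{a(q)}{b(q)^2},\qquad a=p^2+q^2-p^2q^2,\qquad b=p(1-q^3).$$

**Lemma 6.** The function $f$ has degree 8, and the Galois group of the normal closure of $\mathbb C(q)/\mathbb C(f)$ contains $A_8$.

*Proof.* With $s=pq$ we have $a=1-2s-s^2$. The zeros of $b$ have $s\in\{0,\pm i\sqrt3\}$, so $a$ and $b$ are coprime and $\deg f=8$. Differentiation gives

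$$f'=-\frac{4pq^2\,(s^2+3s-3)}{b^3}.$$

Apart from the poles, the ramification points of $f$ are therefore:

- $q=0$, with index 3 and value 1;
- $q=\infty$, with index 4 and value 0;
- the four distinct solutions $q$ of $s^2+3s-3=0$, with index 2. There $a=s-2\ne0$, so their values are nonzero.

The Galois group is the monodromy group of $f$. It is transitive, and it is generated by the local monodromies, whose product is the identity. The square of the local monodromy at the value 1 is a 3-cycle. By Jordan's theorem it remains to prove primitivity.

A 3-cycle cannot preserve a partition into blocks of size 2. Suppose that there are two blocks of size 4. At least two local monodromies must exchange them, and a permutation that does so has only cycles of even length. Hence some finite value has only preimages of even index.

That value is not 0, because the zeros of $a$ are simple. Its preimages must then be the four solutions of $s^2+3s-3=0$. These come in pairs $q,1-q$ with the same nonzero value of $a$. However,

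$$b(q)^2-b(1-q)^2=(p-q)(1+s)(1-s+2s^2),$$

and this is nonzero for $s=(-3\pm\sqrt{21})/2$. So $f(q)\ne f(1-q)$, a contradiction. ∎

**Theorem 2.** Consider Rayleigh fading with $N\ge3$ and $\mu_{n,k}=\mu_n\nu_k$. This includes every single-server system. The algebraic function $\Phi$ lies in no solvable Galois extension of $\mathbb C(\lambda_1,\dots,\lambda_{N-1})$. Hence it is not expressible by arithmetic operations and radicals on any nonempty open set.

*Proof.* Rescaling the rates reduces to $K=1$ and unit means. By Lemma 1(c) and symmetry, it suffices to show that the function $\lambda_3$ in (5) lies in no solvable Galois extension of

$$\mathbb K=\mathbb C(\lambda_1,\lambda_2,\lambda_4,\dots,\lambda_N).$$

Substitute $\alpha=(1,\varepsilon_3p,\varepsilon_3q,\varepsilon_4,\dots,\varepsilon_N)$. For a nonzero element of $\mathbb C(q,\varepsilon_3,\dots,\varepsilon_N)$, take the lowest-order term in $\varepsilon_N$, then in $\varepsilon_{N-1}$, and so on down to $\varepsilon_3$. The exponent vector of the resulting leading term defines a valuation with residue field $\mathbb C(q)$.

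Formula (5) can be written as

$$\lambda_n=\int_0^\infty ue^{-u}\prod_{m\ne n}\big(1-e^{-u\alpha_n/\alpha_m}\big)\,du .$$

Taking the successive limits gives the leading terms

$$1-\lambda_1\sim\varepsilon_3^2\,a(q),\qquad \lambda_2\sim2\varepsilon_3\,b(q),\qquad \lambda_3\sim2\varepsilon_3\,b(1-q),$$

$$\lambda_n\sim\frac{n!\,\varepsilon_n^{\,n-1}}{\alpha_1\cdots\alpha_{n-1}}\qquad(n\ge4).$$

The field $\mathbb K$ is generated by $z=4(1-\lambda_1)/\lambda_2^2$ and $\lambda_2,\lambda_4,\dots,\lambda_N$. The element $z$ has value zero and residue $f$, which is transcendental over $\mathbb C$. The values of the other generators form a triangular system, so they are linearly independent. Consequently, every nonzero polynomial in $\lambda_2,\lambda_4,\dots,\lambda_N$ over $\mathbb C[z]$ has a unique term of least value. It follows that the residue field of $\mathbb K$ is exactly $\mathbb C(f)$.

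The residue of $\lambda_3/\lambda_2$ is $g=b(1-q)/b(q)$. It is nonconstant of degree at most 4, so $g\notin\mathbb C(f)$. By Lemma 6, $\mathbb C(q)/\mathbb C(f)$ has no proper intermediate field. Thus $\mathbb C(f,g)=\mathbb C(q)$.

Suppose that $\lambda_3$ lies in a solvable Galois extension $\mathbb E$ of $\mathbb K$. Extend the valuation from $\mathbb K(\lambda_3)$ to $\mathbb E$. The residue field of $\mathbb E$ is then a solvable Galois extension of $\mathbb C(f)$ that contains $\mathbb C(q)$. This contradicts Lemma 6. ∎

### C. Description by Second-Order Cones

We now allow auxiliary variables and arbitrary rational fading. The first lemma is a local version, for rational functions, of the result of [8]. Its proof combines the argument of [8] with the factorization principle of [21].

**Lemma 7.** Let $G$ be a real rational function that is regular at $w^*$ and has a positive definite Hessian there. For every sufficiently small closed box $W$ centered at $w^*$, the set $\{(w,z):w\in W,\ z\ge G(w)\}$ is SOC representable.

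*Proof.* Let $\mathcal T$ be the algebra of finite sums of products $u(w)v(w')$, where $u$ and $v$ are continuous near $w^*$. Put $\delta=w-w'$ and

$$D(w,w')=G(w)-G(w')-\nabla G(w')\cdot\delta .$$

Let $Q$ be a denominator of $G$ with $Q(w^*)\neq0$. Then $Q(w)Q(w')^2D$ is a polynomial in $(w',\delta)$ with no terms of degree 0 or 1 in $\delta$. Hence $D=\sum g_{ij}\delta_i\delta_j$ with $g_{ij}=g_{ji}\in\mathcal T$. At $(w^*,w^*)$, the matrix $(g_{ij})$ is half the Hessian.

Choose linear coordinates in which this matrix is the identity. Let $\xi_\nu$ run over the forms $\delta_i$ and $\delta_i\pm\delta_j$ with $i<j$. Their squares span all quadratic forms, and the sum of their squares is a positive multiple of $\sum\delta_i^2$. Therefore

$$D=\sum_\nu g_\nu\,\xi_\nu(\delta)^2,\qquad g_\nu\in\mathcal T,\quad g_\nu(w^*,w^*)>0 .$$

Each $g_\nu$ is a finite sum of terms $\eta+u(w)v(w')$, where $\eta>0$ and one of $u,v$ vanishes at $w^*$. If $W$ is small, there are constants $\rho,\rho'>0$ with $\rho\rho'=\eta$ such that $|u|\le\rho$ and $|v|\le\rho'$ on $W$. Then

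$$\eta+uv=\tfrac12(\rho+u)(\rho'+v)+\tfrac12(\rho-u)(\rho'-v).$$

So, on $W\times W$, $D$ is a finite sum of terms $u(w)v(w')(\xi(w)-\xi(w'))^2$ with $u,v\ge0$. Such a term is the trace inner product of the positive semidefinite matrices

$$u(w)\,(1,\xi(w))^{\mathrm T}(1,\xi(w))\quad\text{and}\quad v(w')\,(-\xi(w'),1)^{\mathrm T}(-\xi(w'),1).$$

We may thus write $D=\sum_j\operatorname{tr}(A_j(w)B_j(w'))$ with positive semidefinite $2\times2$ matrices $A_j(w)$ and $B_j(w')$.

Now require $w\in W$, $z\ge z'$, $X_j\succeq0$, and

$$z'-G(w')-\nabla G(w')\cdot(w-w')=\sum_j\operatorname{tr}(X_jB_j(w'))\quad\text{for all }w'\in W .$$

These are affine equations in the finitely many unknowns $(w,z',X_j)$, so finitely many of them imply the rest. A point of the epigraph satisfies them with $z'=G(w)$ and $X_j=A_j(w)$. Conversely, taking $w'=w$ gives $z\ge G(w)$. ∎

Lemma 7 applies to $h$, after normalization, near any positive weight vector. This is not enough, because the ratios of the weights are unbounded. We compactify these ratios. For $t\in[0,1]^{N-1}$ and $\epsilon>0$, let

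$$U(t,\epsilon)=\{\alpha>0:\ |\alpha_{n+1}-t_n\alpha_n|\le\epsilon\,\alpha_n\ \text{ for } n<N\}.$$

This convex cone is defined by linear inequalities, so it is SOC representable.

**Lemma 8.** Under rational fading, for every $t\in[0,1]^{N-1}$ and all sufficiently small $\epsilon>0$, the epigraph of $h$ over $U=U(t,\epsilon)$ is SOC representable.

*Proof.* The claim is preserved by positive linear combinations, so we may assume that $h$ is given by (4), with independent capacities $C_1,\dots,C_N$.

*Step 1: separating the scales.* Split $\mathcal N$ into consecutive blocks by cutting after every $n$ with $t_n=0$. For a block $\mathcal B$, let $\mathcal A$ be the set of all earlier indices, and put

$$H(\alpha)=\int_0^\infty\Big(1-\prod_{j\in\mathcal B}F_j(u/\alpha_j)\Big)\prod_{i\in\mathcal A}F_i(u/\alpha_i)\,du .$$

Each $H$ is a difference of two functions of the form (4), so it is rational. The sum over the blocks telescopes to $h$. It suffices to treat one block.

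Let $l$ be the first index of $\mathcal B$. Put $\tau=\alpha_{\mathcal B}/\alpha_l$, and $\theta_i=\alpha_l/\alpha_i$ for $i\in\mathcal A$. As $\epsilon\to0$, the pair $(\tau,\theta)$ tends uniformly on $U$ to a point $(\tau^*,0)$ with $\tau^*>0$.

Suppose first that $\mathcal A$ is empty. If $|\mathcal B|=1$, then $H$ is linear. Otherwise, by Lemma 1(a), $H$ has a positive definite Hessian on the slice $\alpha_l=1$. Lemma 7 at $\tau^*$ and homogenization then give the claim. From now on $\mathcal A$ is nonempty.

*Step 2: factoring out the degeneracy.* Write $F_i(u)=u^{m_i}\varphi_i(u)$. Here $m_i\ge1$ is an integer, $\varphi_i$ is entire of exponential type, and $\varphi_i(0)>0$. With $m=\sum_{i\in\mathcal A}m_i$, a change of variable gives

$$H=\frac{\alpha_l^{m+1}\,\psi(\tau,\theta)}{\prod_{i\in\mathcal A}\alpha_i^{m_i}},\qquad \psi=\int_0^\infty u^m\Big(1-\prod_{j\in\mathcal B}F_j(u/\tau_j)\Big)\prod_{i\in\mathcal A}\varphi_i(\theta_iu)\,du .$$

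The factor in parentheses decays exponentially, uniformly for complex $\tau$ near $\tau^*$. So $\psi$ is holomorphic near $(\tau^*,0)$. It is also rational, hence regular at that point, and $\psi(\tau^*,0)>0$.

Choose $\gamma>0$ so large that

$$\tilde\psi(\tau,\theta)=\psi(\tau,\theta)\prod_{i\in\mathcal A}(1+\gamma\theta_i)^{m_i}$$

has a positive derivative in every $\theta_i$ at $(\tau^*,0)$. For $\beta\in\mathbb R^{\mathcal B}$ and $y\in\mathbb R^{\mathcal A}$, define

$$G(\beta,y)=\beta_l^{m+1}\,\tilde\psi\big(\beta/\beta_l,\ (y_i^2/\beta_l^2)_{i\in\mathcal A}\big).$$

This is a rational function, homogeneous of degree $m+1$, and

$$H(\alpha)=\frac{G(\alpha_{\mathcal B},y^0)}{\prod_{i\in\mathcal A}(\alpha_i+\gamma\alpha_l)^{m_i}},\qquad y_i^0=\sqrt{\alpha_l^3/\alpha_i}. \tag{7}$$

*Step 3: the function $G$ is nondegenerate.* Let $\beta^*$ be the positive multiple of $\tau^*$ with $G(\beta^*,0)=1$. Since $G$ is even in each $y_i$, its Hessian at $(\beta^*,0)$ has no mixed entries involving $y$. The diagonal entries in $y$ are positive by the choice of $\gamma$.

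For the variables $\beta$, we have

$$G(\beta,0)=\frac{\prod_i\varphi_i(0)}{m+1}\ E\Big[\max_{j\in\mathcal B}(\beta_jC_j)^{m+1}\Big].$$

Replace the maximizing index by the index that maximizes $\beta_j^*C_j$. This gives a lower bound $\sum_j\kappa_j\beta_j^{m+1}$ with all $\kappa_j>0$, and equality holds at $\beta^*$. Since $m\ge1$, the lower bound has a positive definite Hessian at $\beta^*$. So does $G(\cdot,0)$.

Thus Lemma 7 applies at $(\beta^*,0)$. For a small box $W$ centered there, the set $T=\{w\in W:G(w)\le1\}$ is SOC representable. By the choice of $\gamma$, we may also assume that $G$ is nondecreasing in each $y_i\ge0$ on $W$.

*Step 4: the representation.* Let $\epsilon$ be small and $\alpha\in U$. We claim that $z\ge H(\alpha)$ if and only if $z\ge0$ and there are $s>0$ and $y\ge0$ such that

$$\alpha_l^3\le y_i^2\alpha_i\ \ (i\in\mathcal A),\qquad \frac{(\alpha_{\mathcal B},y)}{s}\in T,\qquad s^{m+1}\le z\prod_{i\in\mathcal A}(\alpha_i+\gamma\alpha_l)^{m_i}. \tag{8}$$

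By Section III-B, all constraints in (8) are SOC representable.

If $z\ge H(\alpha)$, take $y=y^0$ and $s=G(\alpha_{\mathcal B},y^0)^{1/(m+1)}$. The point $(\alpha_{\mathcal B},y^0)/s$ tends to $(\beta^*,0)$ uniformly on $U$ as $\epsilon\to0$. It therefore lies in $T$, and (7) gives (8).

Conversely, assume (8). Then $0\le y^0\le y$, so $(\alpha_{\mathcal B},y^0)/s$ also lies in $W$. Monotonicity and homogeneity give

$$G(\alpha_{\mathcal B},y^0)\le G(\alpha_{\mathcal B},y)\le s^{m+1}.$$

With (7) and the last inequality in (8), this yields $H(\alpha)\le z$. ∎

**Theorem 3.** For all $N$ and $K$, the stability region of an MQMS system with rational fading is SOC representable. In particular, this holds for Rayleigh fading with arbitrary means.

*Proof.* If $\alpha_1\ge\dots\ge\alpha_N>0$, the ratios $\alpha_{n+1}/\alpha_n$ form a point of the compact cube $[0,1]^{N-1}$. Hence finitely many of the cones from Lemma 8 cover all such $\alpha$. The same holds for every ordering of the queues. We obtain finitely many cones that cover $\{\alpha>0\}$, over which $h$ has SOC representable epigraphs $E_1,\dots,E_J$.

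By continuity, positive weights suffice in (3). Therefore

$$\Lambda=\mathbb R_+^N\cap\bigcap_{j=1}^J\{\lambda:\ z-\alpha\cdot\lambda\ge0\ \text{ for all }(\alpha,z)\in E_j\}.$$

The $j$th set is an affine preimage of the cone of affine functions that are nonnegative on $E_j$. By Section III-B, $\Lambda$ is SOC representable. ∎

For example, proportional fairness in (1) amounts to maximizing a geometric mean. Under rational fading it is therefore exactly equivalent to a finite second-order cone program.

The degree limits how small an SOC description can be. The next argument adapts to products of small cones a method used for semidefinite lifts in [22].

**Corollary 1.** Under rational fading, every SOC representation of $\Lambda$ uses at least $\frac14\log_2d$ cones. Under the hypotheses of Theorem 1, it uses at least $(1/4-o(1))N^2$ cones.

*Proof.* Take a representation with $r$ cones. Since $\Lambda$ is bounded, the represented point depends only on the values of the $r$ matrices. So $\Lambda$ is the image, under an affine map $\pi$, of the tuples $X=(X_1,\dots,X_r)$ of positive semidefinite matrices in some affine space $\mathcal X$. After restricting each cone to a face, we may assume that there is a strictly feasible tuple. The matrices still have size at most 2.

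Let $\alpha>0$ with $\alpha_1=1$. By Lemma 1(b) and conic duality, there are $X\in\mathcal X$ with $\pi(X)=\nabla h(\alpha)$ and symmetric matrices $X'_j$ such that

- $X_jX'_j=0$ for all $j$;
- the function $\tilde X\mapsto\alpha\cdot\pi(\tilde X)+\sum_j\operatorname{tr}(X'_j\tilde X_j)$ is constant on $\mathcal X$.

Let $V$ be the complex variety of triples $(X,X',\alpha)$ defined by these two conditions, by $\alpha_1=1$, and by the equations of $\mathcal X$. It is cut out by linear equations and at most $4r$ quadratic equations.

At a general point of any component of $V$ we have $\operatorname{tr}(X'_j\,\mathrm dX_j)=0$. This is clear if $X_j$ or $X'_j$ vanishes on the component. Otherwise both have rank one, and locally $X_j=v^{\mathrm T}v$ with $vX_j'=0$, which gives the same identity.

It follows that $\alpha\cdot\mathrm d\pi(X)=0$. So no component has a dense image in $\mathbb C^N$ under $\pi$. The images together cover $\partial^+\Lambda$, so one of them has closure $Y$. The Bézout bound gives $d\le2^{4r}$. ∎

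## V. Conclusions

The simplicity of the two-queue formula (2) does not persist in larger Rayleigh systems. For one server, the boundary has degree 16 with three queues and degree $2^{N^2-N\log_2N+O(N)}$ with $N$ queues. From three queues on, it cannot be solved by radicals for any one rate. With auxiliary variables, however, finitely many second-order cone constraints describe the region exactly. This holds for any numbers of queues and servers and for every rational fading law.

The proof of Theorem 3 uses compactness and gives no useful upper bound on the number of cones, while Corollary 1 gives only a quadratic lower bound. Whether the Rayleigh region has an exact SOC description of polynomial size remains open.
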